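\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\cP{\mathcal{P}}
\def\cK{\mathcal{K}}
\def\KL{\mathrm{KL}}
\def\EDD{\mathrm{EDD}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{remark}{\textbf{Remark}}

\title{Sequential Change Detection on Large Alphabets:\\ The Optimal Trade-off Between Memory and Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how quickly a procedure with $S$ bits of memory can detect a change of $\ell_1$ size $\epsilon$ between two unknown distributions on $n$ symbols. At average run length (ARL) $\gamma$, and for $\log\gamma\lesssim S\le n$, the minimax expected detection delay (EDD) is $n\epsilon^{-2}\sqrt{(\log\gamma)/S}$, up to powers of $\log(n/\epsilon)$. The lower bound holds however many pre-change samples are available. A known pre-change distribution allows a polynomially smaller delay, so with bounded memory no amount of training data replaces this knowledge. We find the whole transition between the two rates over classes of quasi-uniform distributions. The same results give, up to logarithmic factors, the sample complexity of one-pass closeness testing and one-pass uniformity testing with limited memory. The main tool is a scale-free prior, under which stored information about the pre-change distribution is of equally little use at every scale.
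\end{abstract}

\section{Introduction}

A sequential change detection procedure watches a data stream and must raise an alarm soon after its distribution changes. For known distributions $p$ and $q$, the CUSUM procedure \cite{page} stores one number and has the asymptotically optimal delay $\log\gamma/\KL(q\|p)$ \cite{lorden}. When the observations are network addresses, words, or cells of a fine partition, the alphabet is huge and neither distribution is known. The procedure then has to decide what to remember.

Xie and Xie \cite{xie} proposed a distribution-free procedure for this setting. It compares empirical distributions through a weighted $\ell_2$ divergence, and it limits storage by a sliding window and by projecting and binning the data. Their analysis gives sample sizes of order $\sqrt n$ when the distributions are quasi-uniform, and they reduce a known nominal distribution to a quasi-uniform one. This leaves a basic question. A monitoring system usually sees far more pre-change samples than it can store. Can it distill them into a short summary, such as a set of weights or bins, and then detect as fast as if $p$ were known?

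In this paper, we show that it cannot, and we find the best possible delay. For fixed $\epsilon$, ignoring logarithms of $n$ and $\gamma$, the answer for $S\le n$ bits is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
Pre-change distribution & Minimax delay & Memory needed for delay $\sqrt n$\\
\hline
known & $n/S+\sqrt n$ & $\sqrt n$\\
unknown, unlimited training data & $n/\sqrt S$ & $n$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:delay} gives the joint dependence on $n$, $\epsilon$, $S$, $\log\gamma$, and a bound $\kappa/n$ on the pre-change probabilities. Two procedures suffice: a split-sample $\ell_2$ statistic that stores one short block, and a test on randomly binned data. Our main contribution is the lower bound, Theorem~\ref{thm:lower}. It holds even if the memory is initialized by someone who knows $p$ exactly. It also closes the polynomial gap between the upper and lower bounds of \cite{dgkr} for closeness testing in a stream.

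Section~\ref{sec:pre} sets up the problem and discusses earlier work. Section~\ref{sec:test} treats two-sample tests with limited memory, and Section~\ref{sec:change} treats sequential detection. The proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Set-up}

Let $\Delta_n$ be the set of distributions on $\Omega=\{1,\dots,n\}$. Throughout, $n\ge4$, $0<\epsilon\le1/16$, $2\le\kappa\le n$, and $\Lambda=\log(n/\epsilon)$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. Following \cite{xie}, the {\it quasi-uniform} distributions are
\[
\cP_\kappa=\{p\in\Delta_n:\ \|p\|_\infty\le\kappa/n\}.
\]
The choice $\kappa=n$ imposes no restriction. For an unknown $p\in\cP_\kappa$ and an unknown $q\in\Delta_n$, the hypotheses are
\[
H_0:\ q=p,\qquad H_1:\ \|p-q\|_1\ge\epsilon .
\]
The type-I and type-II risks are the worst-case error probabilities under $H_0$ and $H_1$.

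A {\it test with $S$ bits} has at most $2^S$ states. On reading a sample, it draws its next state from a distribution that depends only on the current state, the sample, and the step number. Its decision is a function of the last state. Fresh random numbers and computation are free, but a random seed that is used again must be stored. We consider two kinds of access to the data.
\begin{itemize}
\item An {\it $(R,N)$-test} reads $R$ reference samples from $p$, and then $N$ samples from $q$.
\item An {\it advised test} starts from a state whose distribution is an arbitrary function of $p$. It then reads $N$ samples, each from $p$ or from $q$ as its current state requests.
\end{itemize}
An $(R,N)$-test is an advised test with $N$ samples, whatever the value of $R$.

A {\it detection procedure with $S$ bits} is defined in the same way, except that its transitions do not depend on time. Thus any clock is part of its memory. Before time $1$ it reads as many reference samples from $p$ as its designer wishes. Its stopping time $T$ is the first $t\ge1$ at which it is in a designated alarm state. Under $\bP_\nu$, the samples up to time $\nu$ are i.i.d.\ from $p$ and the later ones are i.i.d.\ from $q$. Under $\bP_\infty$ there is no change. Using Pollak's criterion \cite{pollak}, we define
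\[
\EDD_\kappa(S,\gamma)=\inf_T\ \sup_{p\in\cP_\kappa,\ \|p-q\|_1\ge\epsilon}\ \sup_{\nu\ge0}\ \bE_\nu[T-\nu\mid T>\nu].
\]
The infimum is over procedures with $S$ bits such that $\bE_\infty[T]\ge\gamma$ for every $p\in\cP_\kappa$. Values of $\nu$ with $\bP_\nu(T>\nu)=0$ are omitted.

All results are expressed through the rate
\begin{equation}\label{eq:rate}
\rho_\kappa(S,L)=\min\left\{\frac{n}{\epsilon^2}\sqrt{\frac LS},\ \ \frac{\kappa nL}{\epsilon^4S}+\frac{\sqrt{\kappa nL}}{\epsilon^2}\right\}.
\end{equation}
For $\kappa=n$ the minimum is the first expression. Multiplying $S$ or $L$ by a constant changes $\rho_\kappa$ by at most a constant factor.

\subsection{Related Work}

The classical theory of change detection assumes known or parametric distributions \cite{page,lorden,pollak}. In \cite{lai}, window-limited procedures were analyzed, and we use the argument given there to pass from a detection procedure to a test. Binned statistics were studied in \cite{lau,xie}. Recent procedures for unknown pre- and post-change distributions include \cite{saha,conformal}. These works do not minimize the delay under a constraint on the number of stored bits.

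Without a memory constraint, closeness testing is well understood \cite{batu,valiant,chan}. Its lower bounds hide the difference among light symbols and add heavy symbols as noise, an idea we build on. With $R\le n$ samples from $p$, about $n/(\epsilon^2\sqrt R)$ samples from $q$ are needed \cite{bv,dk}. We will use two results for an alphabet of size $k$, separation $\epsilon'$, and both risks at most $e^{-L}$. Identity testing against a given distribution can be done with
\begin{equation}\label{eq:id}
O\big((\sqrt{kL}+L)/\epsilon'^2\big)
\end{equation}
samples \cite{dgpp}. The sample complexity of closeness testing is \cite{dgkpp}
\begin{equation}\label{eq:cl}
\Theta\big(k^{2/3}L^{1/3}/\epsilon'^{4/3}+(\sqrt{kL}+L)/\epsilon'^2\big).
\end{equation}

Testing with limited memory was studied in \cite{dgkr}, for constant risks. Up to logarithms, and in certain ranges of $S$, uniformity was tested there with $n/(\epsilon^4S)$ samples by counting collisions with a stored block. Closeness was tested with $n/(\epsilon^2\sqrt S)$ samples by hashing. Simpler algorithms for wider ranges were given in \cite{cy}, using the domain compression of \cite{achst}. Our two tests are high-confidence versions of these ideas. The lower bounds in \cite{dgkr} concern uniformity: $n/(\epsilon^2S)$ in general, and $n/(\epsilon^4S)$ in a restricted range. They track the information gained at each step, as we do. For closeness they leave a gap of order $\sqrt S$ at fixed $\epsilon$. The memory needed with unlimited samples was studied in \cite{bos}.

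The closest lower bound we know is in \cite{amn}. For fixed $\epsilon$, two parties holding $N$ samples from $p$ and from $q$, respectively, must exchange about $n^2/N^2$ bits. This implies the rate $n/\sqrt S$ for $(N,N)$-tests with fixed $\epsilon$ and constant risks. It does not cover a long reference sample, which is the usual situation in change detection. Nor does it cover interleaved samples, or the dependence on $\epsilon$, $\kappa$, and the false alarm rate.

\section{Two-Sample Tests With Limited Memory}\label{sec:test}

\subsection{Test Statistics}

\subsubsection{Stored-block statistic}
Fix positive integers $M,J,K$. Read blocks $E_0,\dots,E_J$ from $p$ and then blocks $F_0,\dots,F_J$ from $q$. The block lengths are independent Poisson variables with mean $M$. For $x\in\Omega$, let $I_x$ and $I'_x$ indicate that $x$ occurs in $E_0$ and in $F_0$. Let $H_x$ and $H'_x$ count the indices $j\ge1$ for which $x$ occurs in $E_j$ and in $F_j$. Define
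\begin{equation}\label{eq:chi}
\chi=\sum_{x}\chi_x,\qquad \chi_x=I_x\min\{H_x,K\}+(I'_x-2I_x)\min\{H'_x,K\}.
\end{equation}
Like the statistic in \cite{xie}, this is a split-sample proxy for the squared $\ell_2$ distance. Only the symbols in $E_0$ and $F_0$ have to be stored, and no sample from $p$ is needed after the samples from $q$ begin.

\begin{proposition}[Properties of the Stored-Block Test]\label{prop:block}
Suppose that $JM\le n/\kappa$ and $\Delta:=JM^2\epsilon^2/(30n)\ge16$. For a suitable $K=\lceil C\log n\rceil$, the test that claims $H_1$ when $\chi\ge\Delta/2$ has both risks at most
$\exp\{-cJM^2\epsilon^4/(\kappa n\log n)\}$.
\end{proposition}

\subsubsection{Random binning}
For large $\kappa$ we map the data to a small alphabet and store histograms. The expected delay is sensitive to rare failures of this map, so we need it to succeed with exponentially high probability. We identify a randomized map with its stochastic matrix.

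\begin{proposition}[High-Confidence Compression]\label{prop:hash}
Let $m\le n/\log^2n$ be a power of two. For each $r\in\{1,2,4,\dots,4m\}$ there is a randomized map $\Phi_r$ from $\Omega$ to $2m$ bins, specified by a random seed of $O(m\log n)$ bits, with the following property. For every $d\in\mathbb R^n$ there is an $r$ such that
\[
\bP\left(\|\Phi_rd\|_1\ge c\sqrt{m/n}\,\|d\|_1\right)\ge1-2e^{-cm}.
\]
\end{proposition}

The better of the two constructions gives the following guarantee.

\begin{theorem}[Sample Complexity]\label{thm:upper}
There are absolute constants $C,C_1\ge1$ such that the following holds. If $L\ge1$ and $C\Lambda^3L\le S\le n$, there is an $(R,N)$-test with $S$ bits, both risks at most $e^{-L}$, $\max\{R,N\}\le(n/\epsilon)^{C_1}$, and
\[
N\le C\Lambda^3\rho_\kappa(S,L).
\]
\end{theorem}

\subsection{Near-Optimality}

No other use of the memory is substantially better, even with advice.

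\begin{theorem}[Optimality]\label{thm:lower}
Let $1\le S\le n$. Suppose that an advised test with $S$ bits and $N\ge1$ samples has type-I risk at most $e^{-L}$ and type-II risk at most $1/2$. If $N\le n/\epsilon^2$, then
\begin{equation}\label{eq:lower}
L-\log16\le C\epsilon^4\log^3n\left(\frac{SN^2}{n^2}+\frac{N\min\{S,N\}}{\kappa n}\right).
\end{equation}
Consequently, if $6\le L\le S$, every such test has $N\ge\rho_\kappa(S,L)/(C\log^3n)$. For tests with more than $n$ bits, both statements hold with $S$ replaced by $n$. They remain true if $q$ is also known to lie in $\cP_\kappa$.
\end{theorem}

We describe the intuition. Group the symbols in pairs, give pair $i$ a mass proportional to a random $Y_i\ge1$, and let the change move a small fixed amount of mass within each pair. The information that pair $i$ can supply is inversely proportional to $B_i$, the second moment of $Y_i$ given what the test knows. Advice can lower $B_i$ by certifying that the pair is not heavy. If there were only one level of heavy symbols, a short certificate would remove all the noise from a large part of the alphabet. We therefore spread the mass evenly over all dyadic levels of $Y_i$. Lowering $B_i$ to a value $b$ then costs about $1/b$ bits, at every scale $b$. Gain and cost are proportional, so the way in which the $S$ bits are allocated does not matter.

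\subsection{Consequences for Distribution Testing}

\begin{corollary}[One-Pass Closeness and Uniformity Testing]\label{cor:stream}
Let $L\ge6$ and $C\Lambda^3L\le S\le n$. Consider tests with $S$ bits, no advice, and both risks at most $e^{-L}$. Up to a factor $C\Lambda^3$ in either direction:
\begin{enumerate}
\item Closeness testing of arbitrary $p,q\in\Delta_n$, with samples requested in any order, has total sample complexity
\[
\frac{n}{\epsilon^2}\sqrt{\frac LS}+\frac{n^{2/3}L^{1/3}}{\epsilon^{4/3}} .
\]
\item Uniformity testing, for even $n$, has sample complexity $\rho_2(S,L)$.
\end{enumerate}
\end{corollary}

For fixed $\epsilon$ and $L$, closeness testing at its unconstrained rate $n^{2/3}$ therefore requires about $n^{2/3}$ bits. This is essentially the cost of storing the whole sample.

\section{Sequential Change Detection Procedures}\label{sec:change}

\subsection{Online Change Detection}\label{sec:proc}

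Take an $(R,N)$-test, and make $R$ a multiple of $N$ by ignoring extra samples. Divide time into {\it epochs} of length $R$, and divide each epoch into {\it segments} of length $N$. Epochs $-1$ and $0$ are the reference samples. In every epoch $e$, the procedure runs the reference phase of the test with fresh randomness. We call the resulting state the {\it summary} of epoch $e$. On each segment of an epoch $e\ge1$, it runs the second phase of the test, starting from a copy of the summary of epoch $e-2$. It raises an alarm if the test claims $H_1$.

At the end of each segment, the procedure also raises an alarm with a small probability $\eta$, independently of everything else. This bounds the cost of a missed change. The memory consists of four states of the test and a periodic clock.

\subsection{Theoretical Analysis}

\begin{theorem}[Minimax Delay]\label{thm:delay}
There is an absolute constant $C$ such that, if $\gamma\ge(n/\epsilon^2)^2$ and $C\Lambda^3\log\gamma\le S\le n$, then
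\[
\frac{\rho_\kappa(S,\log\gamma)}{C\Lambda^3}\le\EDD_\kappa(S,\gamma)\le C\Lambda^3\rho_\kappa(S,\log\gamma).
\]
In particular, for an arbitrary unknown pre-change distribution, the minimax delay is within a factor $C\Lambda^3$ of
\[
\frac n{\epsilon^2}\sqrt{\frac{\log\gamma}S}.
\]
If $C\Lambda^3\log\gamma\le n<S$, the same bounds hold with $S$ replaced by $n$.
\end{theorem}

The factor $\Lambda^3$ does not involve $\gamma$. The Gaussian approximation to the ARL in \cite{xie} suggests a delay proportional to $\sqrt{\log\gamma}$. Theorem~\ref{thm:delay} shows that this is the minimax dependence for $\kappa=n$ throughout the stated range.

\begin{corollary}[Known Pre-Change Distribution]\label{cor:known}
Let $\gamma\ge(n/\epsilon^2)^2$ and $C\Lambda^3\log\gamma\le S\le n$. Suppose that $p\in\Delta_n$ is known, so that the transitions may depend on it. Then the minimax delay is at most $C\Lambda^3\rho_2(S,\log\gamma)$. For uniform $p$ and even $n$, it is at least $\rho_2(S,\log\gamma)/(C\Lambda^3)$.
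\end{corollary}

Some condition of the form $S\gtrsim\log\gamma$ is necessary when $p$ is unknown.

\begin{proposition}[Very Small Memory]\label{prop:small}
If $S\le n/16$, then $\EDD_\kappa(S,\gamma)\ge2^{-S}\gamma$.
\end{proposition}

\begin{remark}[Window-Limited Procedures]
A procedure that keeps the last $w$ samples uses $O(w\log n)$ bits. For fixed $\epsilon$ and unknown $p$, a delay of order $\sqrt n$ thus needs a window of order $n$, up to logarithms. This is the square of the delay, whereas a window of the order of the delay suffices in the parametric theory \cite{lai}. Theorem~\ref{thm:delay} shows that learned weights, projections, and sketches cannot reduce this storage by more than logarithmic factors.
\end{remark}

\section{Conclusion}

We have determined the trade-off between memory, delay, and ARL for large-alphabet change detection, and the corresponding trade-offs for closeness and uniformity testing. The bounds are tight only up to powers of $\log(n/\epsilon)$. The range of $S$ between $\log\gamma$ and $\Lambda^3\log\gamma$ is not settled. We have not minimized the reference length in Theorem~\ref{thm:upper}, and the lower bound concerns a single pass over the data.

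\appendix

\subsection{Proof of Proposition~\ref{prop:block} (Properties of the Stored-Block Test)}

Since the block lengths are Poisson, all the variables $I_x,I'_x,H_x,H'_x$, $x\in\Omega$, are independent. Put $a_x=1-e^{-Mp_x}$, $b_x=1-e^{-Mq_x}$, and $\bar a=M\kappa/n$. Then $a_x\le Mp_x\le\bar a\le1/J$. With $g(b)=\bE\min\{\mathrm{Bin}(J,b),K\}$,
\[
\bE\chi_x=a_xg(a_x)+(b_x-2a_x)g(b_x),\qquad|\chi_x|\le2K .
\]
Call $x$ {\it light} if $b_x\le4\bar a$, and {\it heavy} otherwise. Under $H_0$ every symbol is light and $\bE\chi_x=0$.

\noindent\textbf{Step 1: Light symbols.} For $b\le4\bar a$ and a suitable $K=\lceil C\log n\rceil$,
\[
0\le Jb-g(b)=\sum_{k>K}\bP(\mathrm{Bin}(J,b)\ge k)\le\sum_{k>K}\frac{4^k}{k!}\le\frac1n .
\]
Hence $\bE\chi_x\ge J(a_x-b_x)^2-2/n$ for light $x$. Symbols with $q_x<p_x$ are light and satisfy $a_x-b_x\ge e^{-1}M(p_x-q_x)$. Under $H_1$, the sum of $p_x-q_x$ over these symbols is at least $\epsilon/2$. By Cauchy--Schwarz,
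\[
\sum_{x\text{ light}}\bE\chi_x\ge\frac{JM^2\epsilon^2}{4e^2n}-2\ge\Delta-2\ge\frac78\Delta .
\]
For light $x$ we also have $\bE H_x^2\le2J\bar a$ and $\bE (H'_x)^2\le20J\bar a$, so $\bE\chi_x^2\le C(a_x+b_x)J\bar a$. As $\sum_x(a_x+b_x)\le2M$, under either hypothesis
\[
\sum_{x\text{ light}}\bE\chi_x^2\le C\kappa\Delta/\epsilon^2 .
\]

\noindent\textbf{Step 2: Heavy symbols.} Here $b_x\ge4a_x$, so
\[
\bE\chi_x\ge a_xg(a_x)+\tfrac12b_xg(b_x),\qquad \bE|\chi_x|\le a_xg(a_x)+\tfrac32b_xg(b_x).
\]
It follows that $\bE\chi_x^2\le6K\,\bE\chi_x$.

\noindent\textbf{Step 3: Tails.} Let $u=c\epsilon^2/(\kappa K)$ with $c$ small. Since $|u\chi_x|\le1$,
\[
\bE e^{\pm u\chi_x}\le\exp\{\pm u\bE\chi_x+u^2\bE\chi_x^2\}.
\]
Under $H_0$ this gives $\bE e^{u\chi}\le e^{u\Delta/8}$. Under $H_1$, each heavy symbol has $\bE e^{-u\chi_x}\le1$ by Step 2, so $\bE e^{-u\chi}\le e^{-3u\Delta/4}$. By Markov's inequality both risks are at most $e^{-u\Delta/4}$. \hfill$\Box$

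\subsection{Proof of Proposition~\ref{prop:hash} (High-Confidence Compression)}

Call the elements of $\Omega\times\{1,\dots,r\}$ {\it items}. Let $h$ be an $m$-wise independent uniform hash function from items to $\{1,\dots,m\}$. Let $g_1,\dots,g_m$ be $4$-wise independent uniform sign functions on items, independent of each other and of $h$. Random polynomials over a binary field realize all of them with $O(m\log n)$ bits. Given $x$, the map $\Phi_r$ draws $j$ uniformly from $\{1,\dots,r\}$, sets $z=(x,j)$, and outputs $(h(z),g_{h(z)}(z))$. With $d_z=d_x/r$,
\[
\|\Phi_rd\|_1\ge\sum_{b=1}^m|A_b|,\qquad A_b=\sum_{z:\,h(z)=b}g_b(z)d_z .
\]

\noindent\textbf{Step 1: Choice of $r$.} Assume $\|d\|_1=1$, and put $t_k=k^{-1}\sqrt{\max\{m,k\}/n}$. Then
\[
\sum_{k\le n}t_k\le\sqrt{m/n}\,(1+\log m)+2\le4 .
\]
So for some $k$ the $k$-th largest $|d_x|$ is at least $t_k/4$. Let $r\ge1$ be the smallest power of two with $Q:=kr\ge4m$. Then $Q\le8\max\{m,k\}$. Mark the $Q$ items belonging to the $k$ largest coordinates. Each of them has $|d_z|\ge t_k/(4r)\ge1/(12\sqrt{nQ})$.

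\noindent\textbf{Step 2: The marked items are spread out.} Call $b$ {\it full} if $h$ sends at least $Q/(2m)$ marked items to it. If at most $m/16$ values are full, then some set $B$ of at most $m/16$ values receives at least $Q/2$ marked items. For fixed $B$, the expected number of $m$-element sets of marked items sent into $B$ is at most $(Q/16)^m/m!$. If $B$ receives $Q/2$ marked items, this number is at least $(Q/2-m)^m/m!\ge(Q/4)^m/m!$. This has probability at most $4^{-m}$. By a union bound over $B$, more than $m/16$ values are full with probability at least $1-2^{-m}$.

\noindent\textbf{Step 3: No cancellation.} Given $h$, the sums $A_b$ are independent. For full $b$, we have $v:=\bE A_b^2\ge1/(288nm)$ and $\bE A_b^4\le3v^2$. The Paley--Zygmund inequality gives $\bP(A_b^2\ge v/2)\ge1/12$. On the event of Step 2, the Chernoff bound shows that, with probability at least $1-e^{-cm}$, at least $m/384$ values $b$ have $|A_b|\ge1/(24\sqrt{nm})$. Summing over them proves the claim. \hfill$\Box$

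\subsection{Proof of Theorem~\ref{thm:upper} (Sample Complexity)}

Let $L'=\Lambda L$, and let $m$ be the largest power of two not exceeding $c_0S/\Lambda^2$, for a small constant $c_0$. By the assumption on $S$, we may take $m/L'$ to exceed any given absolute constant.

\noindent\textbf{Step 1: The binned test.} Run the following for all $O(\Lambda)$ values of $r$ in parallel. Apply $\Phi_r$ to each sample, and with probability $1/2$ replace the result by a uniform bin. The resulting distributions $\tilde p,\tilde q$ have all entries at least $1/(4m)$. Under $H_1$, Proposition~\ref{prop:hash} gives an $r$ for which
\[
\|\tilde p-\tilde q\|_1\ge\epsilon':=c\epsilon\sqrt{m/n}
\]
with probability at least $1-e^{-L}/4$. Set
\begin{equation}\label{eq:N1}
N=\big\lceil C\sqrt{mL'}/\epsilon'^2\big\rceil\le C'\frac n{\epsilon^2}\sqrt{\frac{L'}m},\qquad R=\lceil Cm^2N^2L'\rceil ,
\end{equation}
with absolute constants $C,C'$. Both numbers are bounded by a fixed power of $n/\epsilon$.

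Let $\hat p$ be the empirical distribution of the binned reference sample. By Hoeffding's inequality, with probability at least $1-e^{-L}/4$, we have $\|\hat p-\tilde p\|_\infty\le1/(8mN)$ for all $r$. On this event $\tilde p\le(1+1/N)\hat p$ entrywise, and $\|\hat p-\tilde p\|_1\le\epsilon'/2$.

Apply the identity test \eqref{eq:id} for $\hat p$ to the $N$ binned samples, with separation $\epsilon'/2$ and risks $e^{-C''L'}$ for a large constant $C''$. Claim $H_1$ if it rejects for some $r$. Under $H_0$, the inequality $\tilde p^{\otimes N}\le e\,\hat p^{\otimes N}$ bounds each rejection probability by $e^{1-C''L'}$. Under $H_1$, the test rejects for the good $r$ except with probability $e^{-C''L'}$. Both total risks are therefore at most $e^{-L}$.

The identity test can be run from the histogram, by putting the samples in a random order. The seeds and histograms occupy $O(m\Lambda^2)\le S$ bits.

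\noindent\textbf{Step 2: The stored-block test.} Let $A=C_0\kappa nL'/\epsilon^4$ with $C_0$ large, $M=\min\{m,\lceil\sqrt A\rceil\}$, and $J=\lceil A/M^2\rceil$. Then $JM^2\ge A$ and $JM\le A/m+3\sqrt A$.

Suppose first that $JM\le n/\kappa$. Proposition~\ref{prop:block} gives risks at most $e^{-L}/2$. Allow $R=N=8JM$ samples. Abort if a phase runs out of samples, or if $E_0$ or $F_0$ is longer than $4M$. This has probability at most $4e^{-M}\le e^{-L}/2$. We store the symbols of $E_0\cup F_0$, each with two counters and a flag for the current block. Together with the counters for the block lengths, this takes $O(m\Lambda)\le S$ bits.

If instead $JM>n/\kappa$, the square of the sample size in \eqref{eq:N1} is at most
\[
C\,\frac Am\cdot\frac n\kappa\le C\,\frac Am\left(\frac Am+3\sqrt A\right).
\]
In both cases some test has $N\le C(A/m+\sqrt A)$. Taking the better of this and \eqref{eq:N1}, and substituting $m$ and $L'$, proves the theorem. \hfill$\Box$

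\subsection{Proof of Theorem~\ref{thm:lower} (Optimality)}

\noindent\textbf{Step 1: The prior.} Assume $N\le n/\epsilon^2$, and put
\[
n_0=\lfloor n/2\rfloor,\qquad\delta=8\epsilon\le1/2,\qquad\tau=8N/n_0 .
\]
Note that $\tau\delta^2\le C$. Let $\ell$ be the largest positive integer with $2^\ell\le\min\{\kappa/2,1/(2\tau)\}$, and let $\ell=0$ if there is none. In both cases
\begin{equation}\label{eq:ell}
2^{-\ell}\le\min\{1,\ 4/\kappa+4\tau\},\qquad\ell+1\le C\log n .
\end{equation}
Define a distribution $\pi$ on $\{1,2,4,\dots,2^\ell\}$ by $\pi(2^j)=2^{-j}/\ell$ for $1\le j\le\ell$, with the remaining mass at $1$. Its mean is at most $2$.

Let $Y_1,\dots,Y_{n_0}$ be i.i.d.\ from $\pi$, let $Z=\sum_iY_i$, and let $\xi_1,\dots,\xi_{n_0}$ be independent uniform signs. Label $2n_0$ of the symbols as $(i,s)$, with $i\le n_0$ and $s=\pm1$, and set
\[
p(i,s)=\frac{Y_i}{2Z},\qquad q(i,s)=\frac{Y_i+\delta\xi_is}{2Z}.
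\]
Since $Z\ge n_0$, both distributions are always in $\cP_\kappa$. Moreover $\|p-q\|_1=n_0\delta/Z$, which is at least $\epsilon$ with probability at least $3/4$ by Markov's inequality.

Replacing the sign of a sample from $q$ by a fair coin gives a sample from $p$. We absorb this operation into the transitions, and so assume that the test requests all $N$ samples from the second distribution. Its initial state $W_0$ is a randomized function of $Y$.

\noindent\textbf{Step 2: Poisson arrivals.} Under $\bP$, given $(Y,\xi,W_0)$, generate a Poisson process of points $(t,i,s)$, $t\in[0,\tau]$, with intensity $\frac12(Y_i+\delta\xi_is)\,dt$. Under $\bQ$, do the same with $\delta=0$. In order of time, the marks $(i,s)$ are i.i.d.\ from $q$ under $\bP$ and from $p$ under $\bQ$, independently of their number. Feed the first $N$ marks to the test and then freeze its state. If there are fewer than $N$ points, claim $H_0$.

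The number of points is Poisson with mean $\tau Z\ge8N$, so it is at least $N$ with conditional probability at least $5/6$. Hence $H_1$ is claimed with probability at least $\frac34\cdot\frac56\cdot\frac12>\frac14$ under $\bP$, and at most $e^{-L}$ under $\bQ$.

Let $X$ be the entire process with the signs removed, and let $X_i$ be its part with index $i$. Let $\cK$ be the KL divergence of the law of $(X,W_0,\text{final state})$ under $\bP$ from its law under $\bQ$. By data processing,
\begin{equation}\label{eq:Klow}
\cK\ge L/4-\log2 .
\end{equation}
From now on, expectations and mutual informations refer to $\bP$.

\noindent\textbf{Step 3: Information gained at each arrival.} The pair $(X,W_0)$ has the same law under $\bP$ and $\bQ$, and we condition on it. Let $s_j$ be the $j$-th sign and $W_j$ the state after the $j$-th point. Under both measures, $W_j$ is obtained from $(W_{j-1},s_j)$ by the same kernel. Under $\bQ$, the sign $s_j$ is uniform and independent of $(X,W_0,W_{j-1})$. A sign with mean $\beta$ has divergence at most $\beta^2$ from a uniform sign. Data processing and the chain rule therefore give
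\[
\cK\le\bE\sum_j\beta_j^2=\bE\sum_j(2\beta_js_j-\beta_j^2),\qquad\beta_j=\bE[s_j\mid X,W_0,W_{j-1}].
\]
Write $W(t)$ for the state just before time $t$. If the $j$-th point is $(t,i,s)$, then
\[
\beta_j=\lambda\big(t,i,X\setminus\{(t,i)\},W_0,W(t)\big)
\]
for a fixed measurable function $\lambda$ with $|\lambda|\le1$.

The Mecke formula \cite[Theorem 4.1]{lp} states that a Poisson process $\Xi$ with finite intensity measure $\mu$ satisfies
$\bE\sum_{z\in\Xi}f(z,\Xi\setminus\{z\})=\int\bE f(z,\Xi)\,\mu(dz)$ for bounded measurable $f$. We apply it conditionally on $Y,\xi,W_0$ and the coins of the test. The state $W(t)$ is unaffected by a point at time $t$. Writing $\lambda_{t,i}=\lambda(t,i,X,W_0,W(t))$ and summing over $s=\pm1$, we obtain
\begin{equation}\label{eq:mecke}
\cK\le\int_0^\tau\Gamma(t)\,dt,\qquad\Gamma(t)=\sum_i\bE\big[2\delta\xi_i\lambda_{t,i}-Y_i\lambda_{t,i}^2\big].
\end{equation}

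\noindent\textbf{Step 4: The state remembers few signs.} Fix $t$ and write $W=W(t)$. Let $D_i$ be the sum of the signs with index $i$ before time $t$, and put
\[
U=(W_0,X,|D_1|,\dots,|D_{n_0}|),\qquad a_i=\bE[\operatorname{sign}D_i\mid U,W],
\]
where $\operatorname{sign}0=0$. Flipping $\xi_i$ and all signs with index $i$ preserves the law of the model and the value of $U$. So, given $U$, the signs of the nonzero $D_i$ are independent and uniform. By Pinsker's inequality and this independence,
\begin{equation}\label{eq:signs}
\sum_i\bE a_i^2\le2\sum_iI(\operatorname{sign}D_i;W\mid U)\le2H(W)\le2S .
\end{equation}

Suppose that index $i$ has $k_+$ positive and $k_-$ negative points before time $t$, and $k_0$ points afterwards. After averaging over $\xi_i$, the likelihood of $Y_i=y$, given $X_i$ and these earlier signs, is proportional to
\begin{equation}\label{eq:lik}
f_i(y)=e^{-\tau y}y^{k_0}\big[(y+\delta)^{k_+}(y-\delta)^{k_-}+(y-\delta)^{k_+}(y+\delta)^{k_-}\big].
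\end{equation}
This depends on the signs only through $|D_i|$. The state $W$ is a randomized function of $W_0$, $X$, and the signs before $t$. Hence the law of $Y$ given all of these, together with $W$, is its law given $U$. Given $Y$ as well, the mean of $\xi_i$ is $\tanh(D_i\operatorname{artanh}(\delta/Y_i))$. Since $\tanh(kx)\le k\tanh x$ for $x\ge0$ and integers $k\ge0$, we get
\[
\bE[Y_i\mid U,W]=\bE[Y_i\mid U],\qquad\big|\bE[\xi_i\mid U,W]\big|\le\delta\,|a_i|\,|D_i|\,\bE[Y_i^{-1}\mid U].
\]
Now $\lambda_{t,i}$ is a function of $(U,W)$, and $2b\lambda-y\lambda^2\le b^2/y$ for $y>0$. Therefore
\begin{equation}\label{eq:Gamma1}
\Gamma(t)\le\delta^4\sum_i\bE\left[a_i^2V_i\,\frac{\bE[Y_i^{-1}\mid U]}{\bE[Y_i\mid U]}\right],\qquad V_i:=D_i^2\,\bE[Y_i^{-1}\mid U].
\end{equation}

\noindent\textbf{Step 5: Reduction to a second moment.} Let $G_i=(W_0,(X_j,|D_j|)_{j\ne i})$. Let $\mu_i$ be the law of $Y_i$ given $G_i$, and let $B_i=\int y^2d\mu_i\ge1$. Given $Y_i$, the data with index $i$ are independent of $G_i$. So the law of $Y_i$ given $U$ is proportional to $f_i\,d\mu_i$. We claim that, when $D_i\ne0$,
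\begin{equation}\label{eq:ratio}
\frac{\bE[Y_i^{-1}\mid U]}{\bE[Y_i\mid U]}=\frac{\int y^{-1}f_i\,d\mu_i}{\int y^2\cdot y^{-1}f_i\,d\mu_i}\le\frac5{B_i}.
\end{equation}
This is trivial for $\ell=0$. For $\ell\ge1$, we have $e^{-1/2}\le e^{-\tau y}\le1$ on the support of $\pi$. Since $k_++k_-\ge1$, each product in \eqref{eq:lik} contains a factor $y\pm\delta$, whose ratio to $y$ lies in $[1/2,3/2]$. The remaining factors, other than $e^{-\tau y}$, are positive and nondecreasing in $y$. Hence
\[
\tfrac12e^{-1/2}h(y)\le y^{-1}f_i(y)\le\tfrac32h(y)
\]
for a positive nondecreasing function $h$. Chebyshev's association inequality gives $\int y^2h\,d\mu_i\ge B_i\int h\,d\mu_i$. As $3e^{1/2}<5$, this proves \eqref{eq:ratio}. Consequently
\begin{equation}\label{eq:Gamma2}
\Gamma(t)\le5\delta^4\sum_i\bE\big[a_i^2V_i/B_i\big].
\end{equation}
Also $\bE[D_i^2\mid Y_i,G_i]=tY_i+t^2\delta^2$, which gives
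\begin{equation}\label{eq:V}
\bE[V_i\mid G_i]=\bE[D_i^2/Y_i\mid G_i]\le\tau+\tau^2\delta^2\le C\tau .
\end{equation}

\noindent\textbf{Step 6: A small second moment costs information.} We claim that every distribution $\mu$ on the support of $\pi$, with second moment $B$, satisfies
\begin{equation}\label{eq:cost}
\frac1B\le48\ell^2\,\KL(\mu\|\pi)+2(\ell+1)2^{-\ell}.
\end{equation}
The last term suffices if $\ell=0$ or $2\ell B>2^\ell$. Otherwise choose $j\in\{1,\dots,\ell\}$ with $2\ell B\le2^j<4\ell B$. Then $\mu(2^j)\le B4^{-j}\le\pi(2^j)/2$, and so
\[
\KL(\mu\|\pi)\ge\sum_y\big(\sqrt{\mu(y)}-\sqrt{\pi(y)}\big)^2\ge(1-2^{-1/2})^2\,\pi(2^j)\ge\frac{2^{-j}}{12\ell}\ge\frac1{48\ell^2B}.
\]

\noindent\textbf{Step 7: The advice has little information to spend.} We show that, for $\ell\ge1$,
\begin{equation}\label{eq:area}
\sum_i\bE\,\KL(\mu_i\|\pi)=\sum_iI(Y_i;G_i)\le2S .
\end{equation}
This is not immediate from $H(W_0)\le S\log2$, because the data with other indices may help to decode the advice. We use the argument behind the area theorem for erasure channels \cite{exit}.

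For $u\in[0,1]$, let $A_u$ contain each $j\ne i$ independently with probability $u$. Let $\phi_i(u)$ be the average over $A_u$ of $I(Y_i;W_0\mid Y_{A_u})$. The $Y_j$ are independent, so $I(Y_i;W_0\mid Y_A)=I(Y_i;W_0,Y_A)$. Thus $\phi_i$ is nondecreasing. Order the indices by independent uniform labels in $[0,1]$, and apply the chain rule in this order. Averaging over the labels gives
\[
S\log2\ge I(Y;W_0)=\sum_i\int_0^1\phi_i(u)\,du\ge\frac12\sum_i\phi_i(1/2).
\]
Given $Y$, the signed processes with different indices are independent of each other and of $W_0$. The law $P_{Y_j}$ of the $j$-th process depends only on $Y_j$. It gives the empty configuration probability $e^{-\tau Y_j}\ge1/2$. So this process can be generated as follows. With probability $1/2$, output the empty configuration without looking at $Y_j$. Otherwise, draw from $2P_{Y_j}$ minus a unit mass at the empty configuration. Hence $G_i$ is a randomized function of $(W_0,A_{1/2},Y_{A_{1/2}})$. By data processing $I(Y_i;G_i)\le\phi_i(1/2)$, which proves \eqref{eq:area}.

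\noindent\textbf{Step 8: Conclusion.} Insert \eqref{eq:cost} into \eqref{eq:Gamma2}. For the first term use $a_i^2\le1$, \eqref{eq:V}, and \eqref{eq:area}. This term vanishes when $\ell=0$. We obtain
\begin{equation}\label{eq:Gamma3}
\Gamma(t)\le C\epsilon^4\Big(\ell^2\tau S+(\ell+1)2^{-\ell}\sum_i\bE[a_i^2V_i]\Big).
\end{equation}
By \eqref{eq:V}, the last sum is at most $Cn\tau$.

For a second bound, let $v=(1+\tau)^{-1/2}$. We have $tY_i\le1+\tau$ and $t\delta\le C\sqrt\tau$, so
\[
\bE[e^{\pm vD_i}\mid Y_i,\xi_i]=\exp\{tY_i(\cosh v-1)\pm t\delta\xi_i\sinh v\}\le C .
\]
It follows that $\bE[D_i^2;\ v|D_i|>4\log n]\le C(1+\tau)/n$. Using $V_i\le D_i^2$ and \eqref{eq:signs},
\[
\sum_i\bE[a_i^2V_i]\le16(1+\tau)\log^2n\sum_i\bE a_i^2+C(1+\tau)\le C(1+\tau)S\log^2n .
\]
Considering $\tau\ge1$ and $\tau<1$ separately in \eqref{eq:ell}, we have
\[
2^{-\ell}\min\{n\tau,(1+\tau)S\}\le C\big(\tau S+\min\{n\tau,S\}/\kappa\big).
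\]
Together with \eqref{eq:mecke} and \eqref{eq:Gamma3}, this gives
\[
\cK\le C\epsilon^4\log^3n\,\big(S\tau^2+\tau\min\{n\tau,S\}/\kappa\big).
\]
Since $\tau\le20N/n$, comparison with \eqref{eq:Klow} proves \eqref{eq:lower}. For arbitrary memory, \eqref{eq:Gamma2} and \eqref{eq:V} alone give $\cK\le C\epsilon^4n\tau^2$. This implies \eqref{eq:lower} with $S=n$.

Finally, let $6\le L\le S$. If $N>n/\epsilon^2$, then $N\ge\rho_\kappa(S,L)$. Otherwise, one of the two terms on the right of \eqref{eq:lower} is at least $L/4$. The first term gives the first expression in \eqref{eq:rate}, up to a factor $C\log^3n$. The second term bounds both $NS$ and $N^2$ below by $\kappa nL/(C\epsilon^4\log^3n)$, which gives the second expression. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:stream} (One-Pass Closeness and Uniformity Testing)}

For closeness, the lower bound combines Theorem~\ref{thm:lower} for $\kappa=n$ with \eqref{eq:cl}. For the upper bound, use Step 1 in the proof of Theorem~\ref{thm:upper}, but apply the closeness test \eqref{eq:cl} to the two binned histograms. With $k=2m$, $\epsilon'=c\epsilon\sqrt{m/n}$, and $L'\le m$, it needs
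\[
O\big(n^{2/3}L'^{1/3}\epsilon^{-4/3}+n\epsilon^{-2}\sqrt{L'/m}\big)
\]
samples.

For uniformity, use Theorem~\ref{thm:upper} with $\kappa=2$. The state after the reference phase can be drawn without any data. In the lower bound, $\kappa=2$ forces $\ell=0$, so the only null distribution used is the uniform one. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:delay} (Minimax Delay)}

\noindent\textbf{Step 1: Lower bound.} Consider a procedure with ARL at least $\gamma$ and worst-case delay $d<\infty$. Let $N=\lceil2d\rceil\le3d$. If $N>n/\epsilon^2$, the bound already holds, so assume otherwise. As in \cite{lai}, for each $p\in\cP_\kappa$ there is a multiple $\nu_p$ of $N$ with $\bP_\infty(T>\nu_p)>0$ and
\[
\bP_\infty(T\le\nu_p+N\mid T>\nu_p)\le N/\gamma .
\]
Indeed, otherwise $\bE_\infty[T]\le N\sum_{k\ge0}\bP_\infty(T>kN)<\gamma$.

Define an advised test as follows. Draw the initial state from the law of the procedure's state at time $\nu_p$, given $T>\nu_p$. Run the procedure on $N$ samples from $q$, and claim $H_1$ if it raises an alarm. The transitions do not depend on time, so only the initial state depends on $p$. The type-I risk is at most $N/\gamma\le\gamma^{-1/2}$. The type-II risk is at most $d/N\le1/2$ by Markov's inequality. Apply Theorem~\ref{thm:lower} with $L=\frac12\log\gamma\ge6$.

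\noindent\textbf{Step 2: ARL of the procedure.} For the upper bound we may assume $S\le n$. Let $\eta=\gamma^{-C_1-1}$. In Section~\ref{sec:proc}, use the test of Theorem~\ref{thm:upper} with $\lfloor S/5\rfloor$ bits and both risks at most $\eta^2$. The procedure then has at most $S$ bits, $N\le C\Lambda^3\rho_\kappa(S,\log\gamma)$, and $R\le2\gamma^{C_1}$ after padding.

For the analysis, let the procedure continue after an alarm. Under $\bP_\infty$, an alarm occurs in epoch $e$ with probability at most $\zeta:=2\eta R/N\le1/8$. This event depends only on the samples and coins of epochs $e-2$ and $e$. Let $z_e$ be the probability of no alarm through epoch $e$, with $z_e=1$ for $e\le0$. Then $z_e\ge z_{e-1}-\zeta z_{e-3}$. By induction,
\[
z_e\ge(1-4\zeta)z_{e-1}\ge z_{e-1}/2 .
\]
Therefore
\[
\bE_\infty[T]\ge R\sum_{e\ge1}z_e\ge\frac R{8\zeta}=\frac N{16\eta}\ge\gamma .
\]

\noindent\textbf{Step 3: Delay of the procedure.} Let time $\nu+1$ lie in epoch $e$. The first segment that lies entirely after $\nu$ ends by time $\nu+2N$. It is tested against the summary of epoch $e-2$ or $e-1$, and both epochs precede the change. This test misses with probability at most $\eta^2$, independently of the epochs up to $e-3$. Since $\bP_\nu(T>\nu)\ge z_e\ge z_{e-3}/8$, the conditional probability of a miss given $T>\nu$ is at most $8\eta^2$. After a miss, the independent coins raise an alarm within expected time $N/\eta$. Hence
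\[
\bE_\nu[T-\nu\mid T>\nu]\le2N+8\eta N\le3N .
\]
\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:known} (Known Pre-Change Distribution)}

We use the splitting reduction found in \cite{dk,xie}. Replace each observed symbol $x$ by one of $\max\{1,\lceil np_x\rceil\}$ copies, chosen uniformly. This needs no memory and preserves $\ell_1$ distances. The new alphabet has at most $2n$ symbols, and we pad it to exactly $2n$. All new pre-change probabilities are at most $1/n$. Steps 2 and 3 of the previous proof now apply with alphabet size $2n$ and $\kappa=2$, since they use only $\gamma\ge2n/\epsilon$ and the condition on $S$. The lower bound follows from Step 1 of that proof, because for $\kappa=2$ and even $n$ the proof of Theorem~\ref{thm:lower} uses only the uniform $p$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:small} (Very Small Memory)}

For $\xi\in\{\pm1\}^{n_0}$, the distribution $p_\xi(i,s)=(1+\xi_is/2)/(2n_0)$ lies in $\cP_2$. By the Gilbert--Varshamov bound, at least $e^{n_0/8}>2^S$ of these distributions have pairwise $\ell_1$ distances at least $1/4$.

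Let $\mu_p$ be the law of the state at time $0$. Let $h_p(w)\in[1,\infty]$ be the expected time to an alarm from state $w$ when the samples come from $p$. The ARL constraint reads $\sum_w\mu_p(w)h_p(w)\ge\gamma$. So each $p$ has a state $w$ with $\mu_p(w)>0$ and $\mu_p(w)h_p(w)\ge2^{-S}\gamma$. Two of our distributions share such a state. Name them $p$ and $q$ so that $h_q(w)\ge h_p(w)$. A change from $p$ to $q$ at $\nu=0$ then has expected delay at least $\mu_p(w)h_q(w)\ge2^{-S}\gamma$. \hfill$\Box$

\end{document}
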